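# Multiplier Rules in Semi-Infinite and Infinite Programming: Interior Growth Rates and the Necessity of Normal Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a lower semicontinuous function on a Banach space subject to an arbitrary system of linear inequalities. Cánovas, López, Mordukhovich, and Parra [*SIAM J. Optim.*, 20 (2010), pp. 2788–2806] proved a multiplier rule for this problem. For non-Lipschitzian costs it requires an interior feasible point and a qualification condition on singular subgradients. We prove the rule at a boundary local minimizer whenever one of two rates is finite: the lower growth rate of the cost into the feasible set, or its lower rate of decrease under relaxation of the constraints. The smaller rate bounds the norm of the subgradient obtained. This hypothesis is strictly weaker than calmness; one interior direction with a finite lower Dini derivative suffices. Two converse theorems hold for every consistent system in every Banach space. Finiteness of the interior rate is the weakest upper growth condition on the feasible set that guarantees the rule. The singular qualification condition guarantees the rule for all lower semicontinuous costs if and only if weak* null sequences in the closed moment cone of the system are norm null.

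**Key words.** semi-infinite and infinite programming, necessary optimality conditions, non-Lipschitzian costs, calmness, sequential normal compactness

**AMS subject classifications.** 90C34, 90C46, 49J52, 49J53

## 1. Introduction

Consider the program

$$\text{minimize }\ \varphi(p,x)\ \text{ subject to }\ \langle a_t^*,x\rangle\le b_t+\langle c_t^*,p\rangle,\quad t\in T, \tag{1.1}$$

where $P$ and $X$ are Banach spaces, $\varphi\colon P\times X\to(-\infty,\infty]$, and $T$ is any index set. Write $Z:=P\times X$, $z:=(p,x)$, and $q_t^*:=(-c_t^*,a_t^*)$. The *feasible set* and the *closed moment cone* are

$$\Omega:=\{z\in Z\mid \langle q_t^*,z\rangle\le b_t,\ t\in T\},\qquad K:=\operatorname{cl}^*\operatorname{cone}\{(q_t^*,b_t)\mid t\in T\}.$$

For a reference point $\bar z\in\Omega$, put

$$\Lambda:=\{z^*\in Z^*\mid -(z^*,\langle z^*,\bar z\rangle)\in K\}.$$

We work under the following assumption.

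**(A)** The point $\bar z$ is a local minimizer of (1.1), and $\varphi$ is finite at $\bar z$ and lower semicontinuous (l.s.c.) around it.

Cánovas, López, Mordukhovich, and Parra [5, Theorems 3.1 and 3.2] proved that (A) implies the *multiplier rule*

$$\partial\varphi(\bar z)\cap\Lambda\ne\emptyset \tag{1.2}$$

in two cases: when $\varphi$ is Lipschitzian around $\bar z$, and when $\operatorname{int}\Omega\neq\emptyset$ and

$$\partial^\infty\varphi(\bar z)\cap\Lambda=\{0\}. \tag{1.3}$$

Here $\partial$ and $\partial^\infty$ are Ioffe's $G$-subdifferential and its singular version or, in Asplund spaces, their limiting counterparts. The system has the *Farkas–Minkowski property* if the closure in the definition of $K$ is superfluous. In that case each $z^*\in\Lambda$ satisfies the Karush–Kuhn–Tucker (KKT) equation

$$z^*+\sum_{t\in T}\lambda_tq_t^*=0,\qquad \lambda_t\ge0,\qquad \lambda_t\big(b_t-\langle q_t^*,\bar z\rangle\big)=0, \tag{1.4}$$

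with finitely many nonzero $\lambda_t$.

Later work treats nonlinear constraints and general supremum functions; see [6, 16, 17]. Several conditions are known to handle non-Lipschitzian costs. Given (1.3), interiority can be relaxed to sequential normal compactness in Asplund spaces [15, Theorem 3.36] and to the compactly epi-Lipschitzian property in Banach spaces [12]. More generally, (1.2) follows from metric qualification conditions [10, 11] and from *calmness* [3, 7], which means that $\bar z$ locally minimizes $\varphi+\ell\operatorname{dist}(\cdot;\Omega)$ for some $\ell\ge 0$. Other approaches use quasi-normality [8] or asymptotic regularity [13, 14].

These conditions involve the behavior of $\varphi$ at infeasible points. For a convex cost, however, the Moreau–Rockafellar theorem asks only that $\varphi$ be finite at one interior point of $\Omega$. Our first goal is a nonconvex version of this fact. We show that (1.2) holds at a boundary point satisfying (A) as soon as

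$$\liminf_{z\to\bar z,\ z\in\operatorname{int}\Omega}\ \frac{\varphi(z)-\varphi(\bar z)}{\operatorname{dist}(z;Z\setminus\Omega)}<\infty. \tag{1.5}$$

This can be verified along a single feasible sequence. It can hold when (1.3), calmness, and asymptotic regularity all fail.

Our second goal is to identify exactly what can replace interiority when (1.3) is assumed. The answer is the following *normal compactness* property.

**(NC)** Every weak* null sequence in $K$ converges to zero in norm.

This is sequential normal compactness of $\Omega$, expressed through the data. We prove that it is necessary for each individual system. Under (NC) we also show that (1.3) need only be tested on functionals annihilating one feasible direction along which the cost has a finite lower growth rate.

Section 2 collects the tools. Section 3 contains the optimality conditions, and section 4 their converses. Section 5 gives an example and an application to nonlinear constraints.

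We write $B(z,r)$ for a closed ball, $d_E$ for the distance to a set $E$, and $\sigma(u^*):=\sup_{z\in\Omega}\langle u^*,z\rangle$. Products with $\mathbb R$ carry the sum norm, and $\inf\emptyset=\infty$. The lower Dini derivative is

$$d^-\varphi(\bar z;v):=\liminf_{\tau\downarrow0,\ u\to v}\frac{\varphi(\bar z+\tau u)-\varphi(\bar z)}{\tau}.$$

## 2. Tools of generalized differentiation

Let $E$ be a subset of a Banach space $W$, closed around $w\in E$. The symbol $N(w;E)$ has either of two meanings, and all results hold for both.

* In any Banach space it is $\bigcup_{\lambda>0}\lambda\,\partial_Ad_E(w)$, where $\partial_A$ is Ioffe's approximate subdifferential [10].
* In an Asplund space it may instead be the limiting normal cone, which consists of the weak* sequential limits of Fréchet normals to $E$ at points converging to $w$.

With $\bar w:=(\bar z,\varphi(\bar z))$, set

$$\partial\varphi(\bar z):=\{z^*\mid(z^*,-1)\in N(\bar w;\operatorname{epi}\varphi)\},\qquad \partial^\infty\varphi(\bar z):=\{z^*\mid(z^*,0)\in N(\bar w;\operatorname{epi}\varphi)\}.$$

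The first meaning gives the constructions of [5, Theorem 3.1]. The second gives those of [5, Theorem 3.2]; see [15, Theorems 1.89 and 2.38]. The Fréchet and Clarke subdifferentials are denoted by $\widehat\partial$ and $\partial_C$.

We use Clarke's calculus for Lipschitzian functions [7, Chapter 2] and the following standard facts [7, 10, 11, 15].

**(F1)** On locally Lipschitzian functions, $\partial_A$ is positively homogeneous and satisfies Fermat's rule, $\partial_A(f_1+f_2)\subset\partial_Af_1+\partial_Af_2$, and $\partial_Af\subset\partial_Cf$. The graphs of $\partial_Af$ and $\partial_Cf$ are norm $\times$ weak* closed.

**(F2)** Let $W$ be Asplund. Bounded sequences in $W^*$ have weak* convergent subsequences. If a locally Lipschitzian $f$ has a local minimum on $E$ at $w$ and $\eta>0$, then there are $y\in B(w,\eta)$, $w'\in E\cap B(w,\eta)$, $u^*\in\widehat\partial f(y)$, and a Fréchet normal $v^*$ to $E$ at $w'$ with $\|u^*+v^*\|\le\eta$.

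**(F3)** We have $0\in N(w;E)$ and $N((w,s);E\times\mathbb R)\subset N(w;E)\times\{0\}$. Elements of $N(w;E)$ are nonpositive on the Clarke tangent cone. This closed cone consists of the vectors $v$ such that, for each $\varepsilon>0$, the set $w'+\tau B(v,\varepsilon)$ meets $E$ for all $w'\in E$ near $w$ and all small $\tau>0$.

**(F4)** (Ekeland's principle from $y$ with slope $\varepsilon>0$.) If $\psi$ is l.s.c. and bounded below on a closed set $D$ and finite at $y\in D$, then some $z\in D$ minimizes $\psi+\varepsilon\|\cdot-z\|$ on $D$ and satisfies $\psi(z)+\varepsilon\|z-y\|\le\psi(y)$.

**Lemma 2.1** (the moment cone). *Let $\bar z\in\Omega$.*

(i) *The set $-\Lambda$ is the normal cone of convex analysis to $\Omega$ at $\bar z$.*

(ii) *Property* (NC) *is equivalent to the implication*

$$\big[\,u_k^*\xrightarrow{w^*}0,\quad \sigma(u_k^*)-\langle u_k^*,\bar z\rangle\to0\,\big]\ \Longrightarrow\ \|u_k^*\|\to0. \tag{2.1}$$

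(iii) *Let $y_k\to\bar z$ and $n_k^*\in\partial d_\Omega(y_k)$. All weak\* cluster points of $(n_k^*)$ lie in $-\Lambda$. If $y_k\notin\Omega$ for all $k$, then $\|n_k^*\|=1$, and under* (NC) *some subsequence has only nonzero cluster points.*

*Proof.* Clearly $(u^*,\beta)\in K$ implies $\sigma(u^*)\le\beta$. Now let $\sigma(u^*)<\infty$. By the extended Farkas lemma (see [4]), $(u^*,\sigma(u^*))$ is the weak* limit of a net $(u_\nu^*,\beta_\nu+r_\nu)$ with $(u_\nu^*,\beta_\nu)\in K$ and $r_\nu\ge0$. For each $z\in\Omega$ we have $\beta_\nu\ge\langle u_\nu^*,z\rangle$, so $\limsup r_\nu\le\sigma(u^*)-\langle u^*,z\rangle$. Hence $r_\nu\to0$ and $(u^*,\sigma(u^*))\in K$. These two facts and $\langle u^*,\bar z\rangle\le\sigma(u^*)$ give (i) and (ii).

In (iii), $\|n_k^*\|\le1$ and $\langle n_k^*,z-y_k\rangle\le-d_\Omega(y_k)$ for $z\in\Omega$. Thus

$$0\le\sigma(n_k^*)-\langle n_k^*,\bar z\rangle\le\|y_k-\bar z\|,$$

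which proves the first assertion, and $\|n_k^*\|=1$ when $y_k\notin\Omega$. In the latter case (2.1) shows that the sequence is not weak* null. So $|\langle n_k^*,e\rangle|$ stays away from zero along a subsequence, for some $e\in Z$. ∎

Property (NC) holds if $\dim Z<\infty$. It also holds if $B(\hat z,r)\subset\Omega$ with $r>0$, since then $r\|u^*\|\le\sigma(u^*)-\langle u^*,\hat z\rangle$. By the Brøndsted–Rockafellar theorem, (2.1) is sequential normal compactness of $\Omega$ at $\bar z$ in the sense of [15].

The next lemma lets us treat both normal cones at once.

**Lemma 2.2** (passage to the limit). *Let $E\subset W$ be closed around $\bar w\in E$, let $w_k\in E$ converge to $\bar w$, and let $0\le\varepsilon_k\to0$. Suppose that $F_k$ is $L$-Lipschitzian on an open neighborhood $U_k$ of $w_k$ and that $w_k$ locally minimizes $F_k+\varepsilon_k\|\cdot-w_k\|$ on $E$. Then, for large $k$, there are $y_k\in U_k$, $w_k'\in E$, and $u_k^*\in\partial_CF_k(y_k)$ such that*

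$$y_k\to\bar w,\qquad w_k'\to\bar w,\qquad \operatorname{dist}(-u_k^*;N(w_k';E))\to0,$$

*and every subsequence of $(u_k^*)$ has a weak\* cluster point in $-N(\bar w;E)$.*

*Proof.* Take the first meaning of $N$. By exact penalization [7, Proposition 2.4.3], for large $k$ the point $w_k$ is an unconstrained local minimizer of

$$F_k+\varepsilon_k\|\cdot-w_k\|+(L+1)d_E.$$

By (F1) there are $u_k^*\in\partial_CF_k(w_k)$ and $v_k^*\in(L+1)\partial_Ad_E(w_k)$ with $\|u_k^*+v_k^*\|\le\varepsilon_k$. Put $y_k=w_k'=w_k$, and use the Banach–Alaoglu theorem and the closed graph of $\partial_Ad_E$.

For the second meaning, apply (F2) to $F_k+\varepsilon_k\|\cdot-w_k\|$ with $\eta\le1/k$ so small that $B(w_k,\eta)\subset U_k$. We obtain $y_k$, $w_k'$, an element $u_k^*\in\partial_CF_k(y_k)$, and a Fréchet normal $v_k^*$ at $w_k'$ with $\|u_k^*+v_k^*\|\le\varepsilon_k+1/k$. Weak* sequential compactness finishes the proof. ∎

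## 3. Optimality conditions via growth rates

Assume (A), and let $\bar z$ be a boundary point of $\Omega$; at an interior point, (1.2) holds with $z^*=0$. The *signed distance* of Hiriart-Urruty [9] is

$$\Delta(z):=d_\Omega(z)-d_{Z\setminus\Omega}(z)=\sup_{\|u^*\|=1}\big[\langle u^*,z\rangle-\sigma(u^*)\big]. \tag{3.1}$$

Outside $\Omega$ the second equality is the dual formula for distance. On $\Omega$ it holds because $B(z,r)\subset\Omega$ exactly when $\langle u^*,z\rangle+r\le\sigma(u^*)$ for all unit $u^*$. Thus $\Delta$ is convex and 1-Lipschitzian, $\Omega=\{\Delta\le0\}$, and $\Delta(\bar z)=0$.

For a function $g$ with $g(\bar z)=0$, define the *interior* and *exterior rates*

$$\kappa_{\rm in}(g):=\liminf_{z\to\bar z,\ g(z)<0}\frac{\varphi(z)-\varphi(\bar z)}{-g(z)},$$

$$\kappa_{\rm ex}(g):=\liminf_{\rho\downarrow0,\ s/\rho\downarrow0}\ \frac1s\sup\big\{\varphi(\bar z)-\varphi(z)\ \big|\ g(z)\le s,\ z\in B(\bar z,\rho)\big\}.$$

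Put $\kappa(g):=\min\{\kappa_{\rm in}(g),\kappa_{\rm ex}(g)\}$. We omit $g$ when $g=\Delta$, so (1.5) reads $\kappa_{\rm in}<\infty$.

We also use the rate obtained by contracting $\Omega$ toward a point $\hat z\in\Omega$, which is defined whether or not $\bar z$ is a boundary point:

$$m(\hat z):=\liminf_{s\downarrow0,\ c\to\bar z,\ c\in\Omega}\frac{\varphi((1-s)c+s\hat z)-\varphi(\bar z)}{s}.$$

Local minimality and the choice $c=\bar z$ give

$$0\le m(\hat z)\le\liminf_{s\downarrow0}\frac{\varphi(\bar z+s(\hat z-\bar z))-\varphi(\bar z)}{s}. \tag{3.2}$$

Our first theorem uses neither compactness nor singular subgradients. The second adapts the interior argument to sets that may have no interior.

**Theorem 3.1** (multiplier rule under a finite rate). *Let $\bar z$ be a boundary point of $\Omega$ satisfying* (A). *If $\kappa<\infty$, then there is*

$$z^*\in\partial\varphi(\bar z)\cap\Lambda\quad\text{with}\quad\|z^*\|\le\kappa.$$

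*Under the Farkas–Minkowski property, $z^*$ satisfies* (1.4).

*Conversely, every $z^*\in\widehat\partial\varphi(\bar z)\cap\Lambda$ satisfies $\kappa\le\|z^*\|$. Hence, if $\partial\varphi(\bar z)=\widehat\partial\varphi(\bar z)$, then* (1.2) *holds if and only if $\kappa<\infty$, and in that case $\kappa$ is the least norm of an element of $\partial\varphi(\bar z)\cap\Lambda$.*

**Theorem 3.2** (multiplier rule under a reduced qualification condition). *Assume* (A), *and let $\hat z\in\Omega$ satisfy $m(\hat z)<\infty$. Suppose that one of the following holds:*

(a) *$\varphi$ is Lipschitzian around $\bar z$;*

(b) (NC) *holds, and*

$$\big[\,z^*\in\partial^\infty\varphi(\bar z)\cap\Lambda,\quad\langle z^*,\hat z-\bar z\rangle=0\,\big]\ \Longrightarrow\ z^*=0. \tag{3.3}$$

*Then there is*

$$z^*\in\partial\varphi(\bar z)\cap\Lambda\quad\text{with}\quad\langle z^*,\hat z-\bar z\rangle=m(\hat z). \tag{3.4}$$

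*Under the Farkas–Minkowski property, $z^*$ satisfies* (1.4).

Since $m(\bar z)=0$, the case $\hat z=\bar z$ contains [5, Theorems 3.1 and 3.2]. If $\hat z$ is a relative interior point of $\Omega$, then (3.3) concerns only functionals that are constant on $\Omega$. If $\hat z\in\operatorname{int}\Omega$, then (b) holds automatically.

We derive Theorem 3.1 from a statement that does not require convexity.

**Lemma 3.3** (rates as multipliers). *Let $g$ be Lipschitzian around $\bar z$ with $g(\bar z)=0$. Let $\varphi$ be finite at $\bar z$ and l.s.c. around it, and let $\bar z$ locally minimize $\varphi$ on $\{g\le0\}$. If $\kappa(g)<\infty$, then*

$$0\in\partial\varphi(\bar z)+\lambda\,\partial_Cg(\bar z)\quad\text{for some }\lambda\in[0,\kappa(g)].$$

*Proof.* Normalize $\varphi(\bar z)=0$, write $\kappa$ for $\kappa(g)$, and let $L>0$ be a Lipschitz constant of $g$. We claim that, for $f=g$ or $f=g^+:=\max\{g,0\}$, there are $z_k\to\bar z$ and $\varepsilon_k\to0$ such that

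$$\varphi(z_k)\to0\quad\text{and}\quad z_k\text{ locally minimizes }\varphi+\kappa f+\varepsilon_k\|\cdot-z_k\|. \tag{3.5}$$

*Case 1: $\kappa=\kappa_{\rm in}(g)$.* Put $\varepsilon=1/k$ and $\psi:=\varphi+(\kappa-\varepsilon)g$. Choose $r\in(0,\varepsilon)$ so that the local assumptions hold on $B(\bar z,r)$ and $\psi\ge0$ on $\{g<0\}\cap B(\bar z,r)$. Then choose $y\in B(\bar z,r/2)$ with

$$\delta:=-g(y)>0,\qquad\varphi(y)\le(\kappa+\varepsilon)\delta.$$

Since $\delta\le Lr/2$, the ball $D:=B(y,\delta/(2L))$ lies in $B(\bar z,r)$, and $g\le-\delta/2$ on $D$. Thus $\psi\ge0$ on $D$, while $\psi(y)\le2\varepsilon\delta$.

Apply (F4) on $D$ from $y$ with slope $8L\varepsilon$. The resulting point satisfies $\|z_k-y\|\le\delta/(4L)$, so it is interior to $D$. Also $0\le\psi(z_k)\le2\varepsilon\delta$ and $g(z_k)\to0$, whence $\varphi(z_k)\to0$. As $\varepsilon g$ is $L\varepsilon$-Lipschitzian, (3.5) holds with $f=g$ and $\varepsilon_k=9L/k$.

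*Case 2: $\kappa=\kappa_{\rm ex}(g)$.* There are $\rho_k\downarrow0$, $s_k>0$, and $0\le\lambda_k\to\kappa$ such that $\eta_k:=\sqrt{s_k/\rho_k}\to0$ and

$$\varphi\ge-\lambda_ks_k\quad\text{on }D_k:=\{g\le s_k\}\cap B(\bar z,\rho_k).$$

Apply (F4) to $\varphi+(\lambda_k+1/k)g^+$ on $D_k$ from $\bar z$ with slope $\eta_k$. The resulting point satisfies

$$(\lambda_k+1/k)g^+(z_k)+\eta_k\|z_k-\bar z\|\le-\varphi(z_k)\le\lambda_ks_k.$$

Hence $\varphi(z_k)\to0$, $g(z_k)<s_k$, and $\|z_k-\bar z\|\le\lambda_k\eta_k\rho_k<\rho_k$ for large $k$. So $z_k$ is interior to $D_k$, and (3.5) holds with $f=g^+$ and $\varepsilon_k=\eta_k+L|\lambda_k+1/k-\kappa|$.

In either case, apply Lemma 2.2 with $E=\operatorname{epi}\varphi$, $w_k=(z_k,\varphi(z_k))$, and $F_k(z,\mu)=\mu+\kappa f(z)$. The closed graph of $\partial_Cf$ gives $u^*\in\kappa\,\partial_Cf(\bar z)$ with $(-u^*,-1)\in N(\bar w;E)$. It remains to note that $\partial_Cg^+(\bar z)\subset[0,1]\,\partial_Cg(\bar z)$. ∎

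*Proof of Theorem 3.1.* Every $u^*\in\partial_C\Delta(\bar z)$ satisfies $\|u^*\|\le1$ and $\langle u^*,z-\bar z\rangle\le\Delta(z)\le0$ on $\Omega$. So Lemma 3.3 with $g=\Delta$ and Lemma 2.1(i) give the required $z^*$.

Under the Farkas–Minkowski property, $-(z^*,\langle z^*,\bar z\rangle)$ is a finite sum $\sum\lambda_t(q_t^*,b_t)$ with $\lambda_t\ge0$. Then $\sum\lambda_t(b_t-\langle q_t^*,\bar z\rangle)=0$, which yields (1.4).

Conversely, let $z^*\in\widehat\partial\varphi(\bar z)\cap\Lambda$. There are positive numbers $\eta(\rho)$, tending to zero as $\rho\downarrow0$, such that

$$\varphi(z)-\varphi(\bar z)\ge\langle z^*,z-\bar z\rangle-\eta(\rho)\rho\ge-\|z^*\|d_\Omega(z)-\eta(\rho)\rho\quad\text{on }B(\bar z,\rho).$$

Taking $s=\rho\sqrt{\eta(\rho)}$ gives $\kappa_{\rm ex}\le\|z^*\|$. ∎

*Proof of Theorem 3.2.* Normalize $\varphi(\bar z)=0$, and put $m:=m(\hat z)$ and $E:=\operatorname{epi}\varphi$. For $s<1$ define

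$$H(z,s):=\frac{z-s\hat z}{1-s},\qquad h(z,s):=d_\Omega(H(z,s)). \tag{3.6}$$

Then $m$ is the lower limit of $\varphi(z)/s$ as $z\to\bar z$ and $s\downarrow0$ with $h(z,s)=0$.

Put $\varepsilon=1/k$. Choose a small $r\in(0,\varepsilon)$ such that $\varphi(z)>(m-\varepsilon)s$ whenever $h(z,s)=0$, $\|z-\bar z\|<r$, and $0<s<r$. The function

$$F_k(z,\mu,s):=\max\{\mu-(m-\varepsilon)s,\ h(z,s)\}$$

is then positive at all points of $E\times\mathbb R$ with $\|z-\bar z\|<r$ and $0<s<r$. Choose $(z_0,s_0)$ with

$$h(z_0,s_0)=0,\quad \|z_0-\bar z\|<r/2,\quad 0<s_0<r/2,\quad \varphi(z_0)\le(m+\varepsilon)s_0.$$

The point $w_0:=(z_0,(m+\varepsilon)s_0,s_0)$ lies in $E\times\mathbb R$, and $F_k(w_0)=2\varepsilon s_0$.

Apply (F4) on $(E\times\mathbb R)\cap B(w_0,s_0/2)$ from $w_0$ with slope $8\varepsilon$. We get $w_k\in B(w_0,s_0/4)$ that locally minimizes $F_k+8\varepsilon\|\cdot-w_k\|$ on $E\times\mathbb R$. Moreover, $F_k(w_k)>0$ and $w_k\to(\bar z,0,0)$.

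The functions $F_k$ have a common Lipschitz constant near $(\bar z,0,0)$. Use Lemma 2.2 with neighborhoods $U_k\subset\{F_k>0\}$, and write $y_k=(z_k,\mu_k,s_k)$. Clarke's maximum and chain rules give

$$u_k^*=\alpha_k\Big(0,\ 1,\ \frac1k-m\Big)+(1-\alpha_k)\Big(\frac{n_k^*}{1-s_k},\ 0,\ \frac{\langle n_k^*,z_k-\hat z\rangle}{(1-s_k)^2}\Big),$$

where $\alpha_k\in[0,1]$ and $n_k^*\in\partial d_\Omega(H(z_k,s_k))$. If $\alpha_k<1$, then $h(z_k,s_k)=F_k(y_k)>0$, so $H(z_k,s_k)\notin\Omega$ and $\|n_k^*\|=1$.

Pass to a subsequence with $\alpha_k\to\alpha$. If $\alpha=0$ and (NC) holds, use Lemma 2.1(iii) to arrange also that all cluster points of $(n_k^*)$ are nonzero. Lemmas 2.1 and 2.2 and (F3) now provide a cluster point $n^*\in-\Lambda$ such that

$$\big(-(1-\alpha)n^*,-\alpha\big)\in N(\bar w;E),\qquad(1-\alpha)\langle-n^*,\hat z-\bar z\rangle=\alpha m. \tag{3.7}$$

We show that $\alpha>0$. In case (b), $\alpha=0$ would make $-n^*\ne0$ violate (3.3). In case (a), let $\ell$ be a Lipschitz constant of $\varphi$. Every vector $(v,\ell\|v\|)$ is Clarke tangent to $E$ at points near $\bar w$. By (F3), normals $(v^*,-\beta)$ at such points satisfy $\|v^*\|\le\ell\beta$. The distance assertion of Lemma 2.2 therefore yields $1-\alpha\le\ell\alpha$, so again $\alpha>0$.

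By (3.7), $z^*:=-(1-\alpha)n^*/\alpha$ satisfies (3.4). The KKT form follows as before. ∎

The next result shows when the rates are finite.

**Proposition 3.4** (estimates of the rates). *Assume* (A). *In* (i) *and* (ii) *let $\bar z$ be a boundary point of $\Omega$.*

(i) *If $B(\hat z,r)\subset\Omega$ with $r>0$, then $\kappa_{\rm in}\le r^{-1}\min\{m(\hat z),\ d^-\varphi(\bar z;\hat z-\bar z)\}$.*

(ii) *If the problem is calm with constant $\ell$, then $\kappa_{\rm ex}\le\ell$.*

(iii) *If $\varphi$ is Lipschitzian around $\bar z$, or if* (NC) *and* (1.3) *hold, then the problem is calm and $m(\hat z)<\infty$ for every $\hat z\in\Omega$.*

*Proof.* By convexity, $\Delta((1-s)c+s\hat z)\le-sr$ for $c\in\Omega$ and $s\in(0,1)$. Likewise,

$$\Delta(\bar z+su)\le-s\big(r-\|u-(\hat z-\bar z)\|\big).$$

These inequalities give (i). Assertion (ii) follows from the definition of $\kappa_{\rm ex}$. The Lipschitzian case of (iii) follows from exact penalization and (3.2).

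Assume (NC) and (1.3). Let $\varphi(\bar z)=0$ and $E=\operatorname{epi}\varphi$, fix $\hat z\in\Omega$, and define $h$ by (3.6). We claim that there are no sequences $w_k=(z_k,\mu_k)\to\bar w$ in $E$, $0\le s_k\to0$, and $0<\rho_k\to0$ with

$$h(z_k,s_k)=o(\rho_k),\qquad h(z,s_k)>0\ \text{ for all }(z,\mu)\in E\cap B(w_k,\rho_k). \tag{3.8}$$

Otherwise apply (F4) to $F_k(z,\mu):=h(z,s_k)$ on $E\cap B(w_k,\rho_k)$ from $w_k$ with slope $2h(z_k,s_k)/\rho_k$. The resulting point lies in $B(w_k,\rho_k/2)$. Lemma 2.2 with $U_k=\{F_k>0\}$ and Lemma 2.1(iii) then give a nonzero $n^*\in-\Lambda$ with $(-n^*,0)\in N(\bar w;E)$. This contradicts (1.3).

If calmness fails, there are $z_k\to\bar z$ with $\varphi(z_k)<-k\delta_k$, where $\delta_k:=d_\Omega(z_k)$. Local minimality gives $\delta_k>0$ for large $k$, and lower semicontinuity gives $k\delta_k\to0$. Take $w_k=(z_k,-k\delta_k)$, $s_k=0$, and $\rho_k=k\delta_k/2$. Then (3.8) holds for large $k$, because $\varphi(z)<0$ at all points of $E\cap B(w_k,\rho_k)$.

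If $m(\hat z)=\infty$, choose $\rho_k\downarrow0$ such that $\varphi(z)>ks$ whenever $h(z,s)=0$, $\|z-\bar z\|\le\rho_k$, and $0<s\le\rho_k$. Take $w_k=\bar w$ and $s_k=\rho_k/k$. On $E\cap B(\bar w,\rho_k)$ we have $\varphi(z)\le ks_k$, and hence $h(z,s_k)>0$. Also

$$h(\bar z,s_k)\le\frac{s_k\|\hat z-\bar z\|}{1-s_k}=o(\rho_k).$$

So (3.8) holds again. Both failures are therefore impossible. ∎

We record two consequences. The first replaces (1.3) by one directional derivative. The second strengthens the conclusion of [5] under the hypotheses of that paper.

**Corollary 3.5** (one strong Slater direction). *Assume* (A) *and $0<q:=\sup_t\|q_t^*\|<\infty$. Suppose that*

$$\sup_{t\in T}\big[\langle q_t^*,\hat z\rangle-b_t\big]\le-\eta<0\quad\text{and}\quad d^-\varphi(\bar z;\hat z-\bar z)<\infty.$$

*Then some $z^*\in\partial\varphi(\bar z)\cap\Lambda$ satisfies $\|z^*\|\le(q/\eta)\,d^-\varphi(\bar z;\hat z-\bar z)$.*

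*Proof.* If $\bar z\in\operatorname{int}\Omega$, take $z^*=0$. Otherwise note that $B(\hat z,\eta/q)\subset\Omega$, and apply Proposition 3.4(i) and Theorem 3.1. ∎

**Corollary 3.6** (a subgradient for every feasible direction). *Assume* (A). *If $\varphi$ is Lipschitzian around $\bar z$, or if* (NC) *and* (1.3) *hold, then for every $\hat z\in\Omega$ there is $z^*$ satisfying* (3.4).

*Proof.* Combine Proposition 3.4(iii) with Theorem 3.2. ∎

*Remark 3.7* (relation to earlier conditions and methods). By Proposition 3.4, the hypothesis $\kappa<\infty$ follows from calmness and hence from each hypothesis of [5]. The interior rate alone covers the non-Lipschitzian case of [5]. The metric qualification condition

$$\operatorname{dist}\big((z,\mu);\operatorname{epi}\varphi\cap(\Omega\times\mathbb R)\big)\le\ell\,d_\Omega(z)\quad\text{for }(z,\mu)\in\operatorname{epi}\varphi\text{ near }\bar w$$

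is also covered. Indeed, nearby points of the intersection have last coordinate at least $\varphi(\bar z)$, so this condition implies calmness.

The exterior half of Theorem 3.1 is a modest variation of Clarke's calmness argument; the main contribution is the interior half. Applying Ekeland's principle to a nearly minimal ratio is a familiar device in error bound theory [11]. In finite dimensions, the closest predecessors of Theorems 3.1 and 3.2 are Rockafellar's results connecting multipliers with derivatives of value functions [18]; see also [19, Theorem 10.13]. The interpretation of a least-norm multiplier as a rate of improvement appears in [1]. We claim no novelty for the case $\hat z=\bar z$ of Theorem 3.2.

## 4. Necessity of the assumptions

This section shows that (1.5) and (NC) are exact in their respective roles. In both theorems the Banach space and the constraint system are fixed and arbitrary.

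**Theorem 4.1** (the exact upper growth condition). *Let $\bar z$ be a boundary point of $\Omega$, and let $\omega\colon\Omega\to[0,\infty]$. The following are equivalent:*

(i) $\displaystyle\liminf_{z\to\bar z,\ z\in\operatorname{int}\Omega}\omega(z)/d_{Z\setminus\Omega}(z)<\infty$.

(ii) *Rule* (1.2) *holds for every l.s.c. function $\varphi$ that is finite at $\bar z$ and satisfies $0\le\varphi-\varphi(\bar z)\le\omega$ on $\Omega$.*

*If* (i) *fails, some continuous $\varphi$ satisfying these bounds has $\partial\varphi(\bar z)=\emptyset$.*

**Theorem 4.2** (the exact replacement for interiority). *For $\bar z\in\Omega$ the following are equivalent:*

(i) *The system has property* (NC).

(ii) *Rule* (1.2) *holds for every $\varphi$ satisfying* (A) *and* (1.3).

*Suppose that* (i) *fails, and let $\theta\colon(0,\infty)\to(0,\infty)$ satisfy $\theta(r)\to\infty$ as $r\downarrow0$. Then there is a continuous $\varphi\colon Z\to\mathbb R$, locally Lipschitzian off $\bar z$, such that*

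$$\varphi(z)\ge\varphi(\bar z)+\|z-\bar z\|\quad\text{for all }z\in\Omega, \tag{4.1}$$

$$|\varphi(z')-\varphi(z)|\le\|z'-z\|\,\theta(\|z'-z\|)\quad\text{for distinct }z,z'\text{ near }\bar z, \tag{4.2}$$

$$\partial^\infty\varphi(\bar z)=\{0\},\qquad\partial\varphi(\bar z)=\emptyset. \tag{4.3}$$

Thus, without (NC), the rule can fail at a sharp global minimizer of a cost whose modulus of continuity is arbitrarily close to Lipschitzian.

In both proofs we translate $\bar z$ to the origin and use a function whose slope changes slowly with the distance from the origin.

**Lemma 4.3** (slowly varying slopes). *Let $f_r\colon Z\to\mathbb R$, $r>0$, be Lipschitzian functions with $f_r(0)=0$. Suppose that $f_r-f_{r'}$ is $|\log(r/r')|$-Lipschitzian for all $r,r'>0$. Put $f(z):=f_{\|z\|}(z)$ for $z\ne0$ and $f(0):=0$. Then $f$ is continuous and locally Lipschitzian off the origin. For $z\ne z'$ and $R:=\max\{\|z\|,\|z'\|\}$,*

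$$\big|f(z')-f(z)-\big(f_R(z')-f_R(z)\big)\big|\le\|z'-z\|. \tag{4.4}$$

*Proof.* Suppose that $\|z\|\le\|z'\|=R$. The left side of (4.4) equals $|f_R(z)-f(z)|$. It vanishes if $z=0$ and is otherwise at most $\|z\|\log(R/\|z\|)\le R-\|z\|$. This proves (4.4). The Lipschitz constant of $f_R$ is at most a constant plus $|\log R|$, which gives the other assertions. ∎

*Proof of Theorem 4.1.* Theorem 3.1 gives (i)⇒(ii). Suppose that (i) fails. Choose $r_k>0$ with $\log(r_k/r_{k+1})\ge1$ and

$$\omega\ge k\,d_{Z\setminus\Omega}\quad\text{on }\Omega\cap B(0,r_k),\qquad k\ge1.$$

This is also possible when $\operatorname{int}\Omega=\emptyset$, since the right side then vanishes. Let $M=0$ on $[r_1,\infty)$, put $M(r_k)=k-1$, and interpolate affinely in $\log r$. Let $\varphi$ be the function given by Lemma 4.3 for $f_r=-M(r)\Delta$. Since $0\le M\le k$ on $[r_{k+1},r_k]$, we have $0\le\varphi\le\omega$ on $\Omega$.

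Fix $\varepsilon>0$. Given $z\in Z$ and $\tau>0$, use (3.1) to choose unit vectors $u^*$ and $e$ with

$$\langle u^*,z\rangle-\sigma(u^*)\ge\Delta(z)-\varepsilon\tau/4,\qquad\langle u^*,e\rangle\ge3/4.$$

Then $z':=z+\varepsilon\tau e$ satisfies $\Delta(z')\ge\Delta(z)+\varepsilon\tau/2$. By (4.4),

$$\varphi(z')-\varphi(z)\le\varepsilon\tau\big(1-M(R)/2\big).$$

The right side is at most $-\tau$ when $\|z\|+\tau$ is small, because $M(R)\to\infty$ as $R\downarrow0$. Hence $(0,-1)$ is Clarke tangent to $\operatorname{epi}\varphi$ at $(0,0)$. By (F3), no vector $(z^*,-1)$ is normal there, so $\partial\varphi(0)=\emptyset$. ∎

*Proof of Theorem 4.2.* Theorem 3.2 with $\hat z=\bar z$ gives (i)⇒(ii). Suppose that (i) fails. By Lemma 2.1(ii) and normalization, there are unit functionals $u_k^*\xrightarrow{w^*}0$ with $0\le\sigma(u_k^*)\to0$.

*Step 1: a path of slopes.* Choose radii $r_k>0$ with

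$$\log(r_k/r_{k+1})\ge2k+1,\qquad\theta\ge k+4\ \text{ on }(0,2r_k].$$

Then select inductively a subsequence, still denoted by $(u_k^*)$, and unit vectors $e_k$ such that

$$k\sigma(u_k^*)\le r_{k+1},\qquad\langle u_k^*,e_k\rangle\ge\tfrac78,\qquad|\langle u_{k+1}^*,e_k\rangle|\le\tfrac18.$$

For $\beta\in[0,1]$, evaluation at $e_k$ and the triangle inequality give

$$\|\beta u_k^*+(1-\beta)u_{k+1}^*\|\ge\max\{\beta-\tfrac18,\ 1-2\beta\}\ge\tfrac14.$$

Define $\gamma\colon(0,\infty)\to Z^*$ by $\gamma=u_1^*$ on $[r_1,\infty)$, $\gamma(r_k)=ku_k^*$, and affine interpolation in $\log r$. Then $\|\gamma(r)-\gamma(r')\|\le|\log(r/r')|$. For $r\in[r_{k+1},r_k]$ and $v\in Z$,

$$\frac k4\le\|\gamma(r)\|\le k+1,\qquad\frac{|\langle\gamma(r),v\rangle|}{\|\gamma(r)\|}\le4\max\{|\langle u_k^*,v\rangle|,\ |\langle u_{k+1}^*,v\rangle|\}.$$

Consequently,

$$\|\gamma(r)\|\to\infty\quad\text{and}\quad\gamma(r)/\|\gamma(r)\|\xrightarrow{w^*}0\quad\text{as }r\downarrow0. \tag{4.5}$$

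*Step 2: the cost.* Put

$$\varphi(z):=2\|z\|-\langle\gamma(\|z\|),z\rangle\quad(z\ne0),\qquad\varphi(0):=0.$$

By Lemma 4.3, $\varphi$ is continuous and locally Lipschitzian off the origin. With $R=\max\{\|z\|,\|z'\|\}>0$, it satisfies

$$\big|\varphi(z')-\varphi(z)+\langle\gamma(R),z'-z\rangle\big|\le3\|z'-z\|. \tag{4.6}$$

If $R\in[r_{k+1},r_k]$, then $\|z'-z\|\le2r_k$ and $3+\|\gamma(R)\|\le k+4$. This proves (4.2).

If $z\in\Omega$ and $\|z\|\in[r_{k+1},r_k]$, then

$$\langle\gamma(\|z\|),z\rangle\le\max\{k\sigma(u_k^*),\ (k+1)\sigma(u_{k+1}^*)\}\le r_{k+1}\le\|z\|.$$

For $\|z\|\ge r_1$, the bound $\langle\gamma(\|z\|),z\rangle\le\|z\|$ follows from $\|u_1^*\|=1$. This proves (4.1).

*Step 3: the normal cone.* Fix a unit vector $v\in Z$, a number $\beta\in\mathbb R$, and $\varepsilon\in(0,1/2)$. Given $(z,\mu)\in\operatorname{epi}\varphi$ and $\tau>0$, put $R_0:=\|z\|+\tau$. Choose a unit vector $e$ with $\langle\gamma(R_0),e\rangle\ge\|\gamma(R_0)\|/2$, and let $z':=z+\tau(v+\varepsilon e)$.

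Since $\tau/2\le\|z'-z\|\le3\tau/2$, we have

$$R_0/5\le\max\{\|z\|,\tau/4\}\le R\le3R_0/2.$$

Therefore $\|\gamma(R)-\gamma(R_0)\|\le\log5<2$, and (4.6) gives

$$\frac{\varphi(z')-\varphi(z)}{\tau}\le-\langle\gamma(R_0),v\rangle-\frac\varepsilon2\|\gamma(R_0)\|+8.$$

By (4.5), the right side tends to $-\infty$ as $R_0\downarrow0$. Thus $(z',\mu+\tau\beta)\in\operatorname{epi}\varphi$ whenever $R_0$ is small, and $(v,\beta)$ is Clarke tangent to $\operatorname{epi}\varphi$ at $(0,0)$.

A closed cone containing all such vectors is $Z\times\mathbb R$. By (F3), $N((0,0);\operatorname{epi}\varphi)=\{0\}$. This proves (4.3), so (ii) fails. ∎

*Remark 4.4* (scope of the converse). Counterexamples to subdifferential sum rules in infinite dimensions are well known; see [2, 20]. Theorem 4.2 differs in that the feasible set is prescribed. It applies to the positive cone of $\ell_p$, $1\le p<\infty$, where the negatives of the coordinate functionals violate (2.1). It also applies to every nonempty compact convex subset of an infinite-dimensional Banach space. Indeed, the Josefson–Nissenzweig theorem provides a weak* null sequence of unit functionals, and such a sequence tends to zero uniformly on compact sets.

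## 5. Applications to non-Lipschitzian programs

We first show that the new conditions improve on calmness even in the plane, with a compact index set and continuous data.

*Example 5.1* (a KKT point without calmness). Give $Z=\mathbb R^2$ the Euclidean norm, and consider

$$\text{minimize }\ \varphi(p,x):=p+x+|px|^{1/3}\ \text{ subject to }\ 2tx\le t^2+p,\quad t\in[-1,1].$$

Near $\bar z=0$ the feasible set is $\{p\ge x^2\}$, and $\Lambda=\mathbb R_+\times\{0\}$. The Farkas–Minkowski property holds because the vectors $(-1,2t,t^2)$ form a compact subset of a hyperplane missing the origin.

At nearby feasible points $|px|^{1/3}\ge|x|$, so

$$\varphi(p,x)\ge p\ge d_{Z\setminus\Omega}(p,x).$$

Both inequalities are equalities at $(p,0)$ for $0<p\le1/2$. Hence the origin is a local minimizer and $\kappa_{\rm in}=1$. Theorem 3.1 provides a KKT subgradient of norm at most one.

This bound is attained. The Fréchet subdifferential is $\{1\}\times\mathbb R$ at $(p,0)$ for $p\neq0$, is $\mathbb R\times\{1\}$ at $(0,x)$ for $x\ne0$, and is $\{(1,1)\}$ at the origin. Off the axes, the product of the partial derivatives of $|px|^{1/3}$ has modulus $|px|^{-1/3}/9$, so the gradients tend to infinity in norm as $(p,x)\to0$. Therefore

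$$\partial\varphi(0)=(\{1\}\times\mathbb R)\cup(\mathbb R\times\{1\}),\qquad\partial\varphi(0)\cap\Lambda=\{(1,0)\}.$$

The following earlier conditions all fail here.

* Condition (1.3) fails, because $(1,0)\in\partial^\infty\varphi(0)$.
* For small $\tau>0$ we have $\varphi(0,-\tau)=-\tau$ and $d_\Omega(0,-\tau)\le\tau^2$. Taking $\tau=\min\{\rho,\sqrt s\}$ gives $\kappa_{\rm ex}=\infty$. So calmness and the metric qualification condition fail.
* Asymptotic regularity, in the spirit of [13, 14], asks that limits of sums of subgradients and normals at nearby points belong to $\partial\varphi(0)+N(0;\Omega)$. The vector $(2,0)$ is not in this set, although for all small $\tau>0$

$$(2,0)=\Big(2+\frac1{2\tau},1\Big)+\frac1{2\tau}(-1,-2\tau)\in\widehat\partial\varphi(0,\tau)+N\big((\tau^2,-\tau);\Omega\big).$$

Now add a variable $y$ and the constraints $\pm y\le0$, keeping the same cost. The feasible set has empty interior, $\kappa=\infty$, and (1.3) still fails. However, $\partial^\infty\varphi(0)\cap\Lambda=\mathbb R_+\times\{0\}\times\{0\}$. Thus (3.3) holds for $\hat z=(1,0,0)$, and $m(\hat z)\le1$ by (3.2). Theorem 3.2 applies. In particular, $\kappa<\infty$ is not necessary for (1.2) without the regularity assumption in the last assertion of Theorem 3.1.

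Finally, consider nonlinear constraints $g_t(z)\le0$, $t\in T$. Suppose that the functions $g_t$ are $L$-Lipschitzian, $L>0$, on a common neighborhood of $\bar z$, and that $g:=\sup_tg_t$ vanishes at $\bar z$. For small $\varepsilon>0$ put

$$T_\varepsilon:=\{t\mid g_t(\bar z)\ge-\varepsilon\},\qquad D_\varepsilon:=\operatorname{cl}^*\operatorname{co}\bigcup\{\partial_Cg_t(z)\mid t\in T_\varepsilon,\ z\in B(\bar z,\varepsilon)\}.$$

**Proposition 5.2** (nonlinear infinite constraints). *In this setting, let $\varphi$ be finite at $\bar z$ and l.s.c. around it, and let $\bar z$ locally minimize $\varphi$ on $\{g\le0\}$. If $\kappa(g)<\infty$, then*

$$0\in\partial\varphi(\bar z)+\lambda\bigcap_{\varepsilon>0}D_\varepsilon\quad\text{for some }\lambda\in[0,\kappa(g)].$$

*If $v\in Z$ satisfies $\sup_{u^*\in D_\varepsilon}\langle u^*,v\rangle\le-\eta<0$ for some $\varepsilon>0$, then $\kappa(g)\le d^-\varphi(\bar z;v)/\eta$.*

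*Proof.* For $\|z-\bar z\|\le\varepsilon/(3L)$ and $t\notin T_\varepsilon$ we have $g_t(z)\le-2\varepsilon/3$, whereas $g(z)\ge-\varepsilon/3$. Thus $g=\sup_{t\in T_\varepsilon}g_t$ near $\bar z$. Lebourg's mean value theorem gives

$$g(z')-g(z)\le\sup_{u^*\in D_\varepsilon}\langle u^*,z'-z\rangle\quad\text{for }z,z'\text{ near }\bar z.$$

By separation, $\partial_Cg(\bar z)\subset D_\varepsilon$. The first assertion now follows from Lemma 3.3. The same inequality yields $g(\bar z+\tau u)\le\tau(-\eta+L\|u-v\|)$ for $u$ near $v$ and small $\tau>0$. Hence $\kappa_{\rm in}(g)\le d^-\varphi(\bar z;v)/\eta$. ∎

For uniformly strictly differentiable inequality constraints, the condition on $v$ is the perturbed Mangasarian–Fromovitz condition of Mordukhovich and Nghia [16]. Their results for general nonsmooth costs are set in Asplund spaces and use singular subgradients. For problems without equality constraints, Proposition 5.2 gives a multiplier rule in every Banach space as soon as the cost has a finite lower Dini derivative in one such direction.
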